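# A Short Proof of the Parametric Equivalence for Fractional Programs on the Half-Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note we consider the minimization of a ratio $N/D$ of continuous functions on the half-line, where $N(0)>0$, the denominator is nondecreasing and positive on $(0,\infty)$, and the minimum is attained. Barros, Dekker, Frenk and van Weeren showed, under further conditions, that the optimal value is the only zero of the associated parametric function, and that at this zero the fractional and the parametric problem have the same optimal solutions. Their proof distinguishes three types of behaviour at infinity. We give a proof of a few lines in which no limit at infinity occurs. The same argument gives a short proof of their description of the optimal replacement ages, for a unimodal marginal cost function and a nonempty optimal set not containing zero.

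**Key words:** Fractional programming, parametric approach, noncompact feasible region, optimal replacement.

## 1. Introduction

In [3] Barros, Dekker, Frenk and van Weeren apply the parametric method of Jagannathan [9] and Dinkelbach [7] to the replacement framework of [2]. The method replaces the minimization of $N/D$ by the equation $p(\lambda)=0$, where $p(\lambda)$ is the infimum of $N-\lambda D$. Its justification is the main result of [3], Theorem 12: if the fractional program has an optimal solution, then its optimal value $\lambda_\star$ is the only zero of $p$, and the minimizers of $N/D$ and of $N-\lambda_\star D$ coincide.

The difficult part of this result is to exclude zeros of $p$ below $\lambda_\star$. This is immediate if the feasible region is compact or if $D$ is bounded away from zero, but the standard replacement models satisfy neither condition. In [3] it is done by proving that the parametric problem is solvable, separately in three cases determined by the limits of $N$ and $D$ at infinity (Lemmas 9, 10 and 11, supported by Lemmas 1 and 2). The purpose of this note is to show that none of this analysis is needed. For $\lambda<\lambda_\star$ no point to the right of an optimal solution $x_\star$ can improve on $x_\star$ in the parametric problem, and so that problem reduces to the compact interval $[0,x_\star]$.

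In Section 2 we use this observation to prove Theorem 12 of [3] under weaker assumptions. In Section 3 we use its mirror image, for $\lambda\ge\lambda_\star$, to prove Theorem 16 of [3] on maintenance models with a unimodal marginal cost. The only results used without proof are the Weierstrass theorem and elementary calculus.

We close the introduction by indicating what is taken from earlier work. Lemma 1 below and its consequences for $\lambda\geq\lambda_\star$ in Theorem 2 are the classical argument of [7, 9]. Versions for arbitrary feasible regions are given in [5, Proposition 2.1] and [10, Lemmas 2.1 and 2.2], and the treatment of the point zero follows [3, Lemma 3]. These general results identify $\lambda_\star$ as the largest zero of $p$, but they cannot give uniqueness (see Example 3). The comparison of two parameter values is the exchange argument of monotone comparative statics [11]. It also underlies Lemmas 6 and 7 of [3], where it orders minimizers that are assumed to exist. Our contribution is to use it for truncating the feasible region, which removes the analysis at infinity. The parametric approach to replacement problems also appears in [1], and the marginal cost condition of Section 3 is studied in [2, 4, 6, 8].

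## 2. The Fractional Program and Its Parametric Problem

Let $N,D:[0,\infty)\to\mathbb R$ satisfy the following conditions.

- The function $N$ is continuous and $N(0)>0$.
- The function $D$ is continuous, nondecreasing, and positive on $(0,\infty)$.

A point $x\ge0$ is called feasible if $D(x)>0$. As in [3], the feasible region $\mathcal X$ is therefore $(0,\infty)$ if $D(0)=0$ and $[0,\infty)$ if $D(0)>0$. With $g:=N/D$ the fractional program is

$$\lambda_\star:=\inf\{g(x):x\in\mathcal X\},\tag{$P$}$$

and its set of optimal solutions is denoted by $\mathcal X^\star$. For $\lambda\in\mathbb R$ we put $g_\lambda:=N-\lambda D$ and introduce the parametric problem

$$p(\lambda):=\inf\{g_\lambda(x):0\le x<\infty\},\tag{$P_\lambda$}$$

with set of optimal solutions $\mathcal X^\star(\lambda)$. In [3] it is assumed in addition that $N$ is positive, that $D$ is strictly increasing, and that $N$, $D$ and $g$ have limits at infinity. We need none of these conditions.

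Throughout, $(P)$ is assumed to have an optimal solution. Hence $\lambda_\star$ is finite, and for every $\lambda$ we have

$$g_\lambda=g_{\lambda_\star}+(\lambda_\star-\lambda)D.\tag{1}$$

LEMMA 1. *The function $g_{\lambda_\star}$ is nonnegative on $[0,\infty)$ and its set of zeros is $\mathcal X^\star$.*

*Proof.* If $x$ is feasible, then $g_{\lambda_\star}(x)=D(x)(g(x)-\lambda_\star)$ with $D(x)>0$. Otherwise $x=0$ and $D(0)=0$, and so $g_{\lambda_\star}(x)=N(0)>0$. ∎

The next result contains Theorem 12 of [3].

THEOREM 2. *If $(P)$ has an optimal solution, then $p(\lambda)=0$ if and only if $\lambda=\lambda_\star$. Moreover, $\mathcal X^\star(\lambda_\star)=\mathcal X^\star$.*

*Proof.* Fix $x_\star\in\mathcal X^\star$. Lemma 1 gives $p(\lambda_\star)=0$ and $\mathcal X^\star(\lambda_\star)=\mathcal X^\star$. For $\lambda>\lambda_\star$ we have $p(\lambda)\le g_\lambda(x_\star)=(\lambda_\star-\lambda)D(x_\star)<0$.

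Let now $\lambda<\lambda_\star$. The two terms on the right of (1) are nonnegative. They have no common zero, since the zeros of the first are feasible, and so $g_\lambda$ is positive everywhere. On $[x_\star,\infty)$ both terms are smallest at $x_\star$, the first because it vanishes there and the second because $D$ is nondecreasing. By the Weierstrass theorem we conclude that

$$p(\lambda)=\min\{g_\lambda(x):0\le x\le x_\star\}>0.\qquad∎$$

This completes the proof of the main result. The following example shows that the monotonicity of $D$, the condition $N(0)>0$ and the existence of an optimal solution cannot be omitted.

EXAMPLE 3. In each of the following cases $\lambda_\star=1$, and exactly one of these three assumptions fails.

(a) For $N(x)=(1+x)e^{-x}$ and $D(x)=e^{-x}$ the point $0$ is optimal, but $p(\lambda)=0$ for every $\lambda\le1$.

(b) For $N(x)=D(x)=x$ every feasible point is optimal, but again $p(\lambda)=0$ for every $\lambda\le1$.

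(c) For $N(x)=1+x$ and $D(x)=x$ there is no optimal solution. Here $p(\lambda)=1$ for $\lambda\le1$ and $p(\lambda)=-\infty$ for $\lambda>1$, so $p$ has no zero.

To run Dinkelbach's algorithm one also needs to know for which $\lambda$ the parametric problem is solvable. In [3] this is established on the way to the theorem. Here it follows afterwards, again without separating the three types of behaviour at infinity.

COROLLARY 4. *If $(P)$ has an optimal solution, then so has $(P_\lambda)$ whenever $\lambda\le\lambda_\star$ or $\liminf_{x\to\infty}g_\lambda(x)\ge0$.*

*Proof.* For $\lambda\le\lambda_\star$ a minimizer was found in the proof of Theorem 2. For $\lambda>\lambda_\star$ we have $g_\lambda(x_\star)<0$. Hence $g_\lambda>g_\lambda(x_\star)$ outside some compact interval, and the Weierstrass theorem applies. ∎

The second condition holds for every $\lambda<\liminf_{x\to\infty}g(x)$, since $g_\lambda=D\,(g-\lambda)$ is then eventually positive. If $N$ and $D$ have finite limits it also holds for $\lambda=g(\infty)$, since $g_\lambda$ then tends to zero. For a solvable problem $(P)$ this covers all the parameter ranges in Lemmas 9, 10 and 11 of [3].

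## 3. The Single-Component Maintenance Model

In the framework of [2] the numerator and the denominator are

$$N(x)=c+\int_0^x m(z)h(z)\,\mathrm dz,\qquad D(x)=d+\int_0^x h(z)\,\mathrm dz.$$

Here $c>0$, $d\ge0$, the functions $m$ and $h$ are continuous on $[0,\infty)$, and $h$ is positive on $(0,\infty)$. The conditions of Section 2 are satisfied, and

$$g_\lambda'(x)=h(x)\,(m(x)-\lambda),\qquad x>0.\tag{2}$$

In [3] the marginal cost $m$ is called unimodal with parameters $b_1\le b_2$ if it is first nonincreasing, then nondecreasing, and minimal on $[b_1,b_2]$. For $b_2<\infty$ such a function satisfies the hypothesis of the next theorem with $b=b_2$, and so the theorem contains Theorem 16 of [3]. Unlike [3], we do not assume that $(P_\lambda)$ is solvable.

THEOREM 5. *Let $m$ be nonincreasing on $[0,b]$ and nondecreasing on $[b,\infty)$ for some $0\le b<\infty$, and let $\mathcal X^\star$ be a nonempty subset of $(0,\infty)$. Then for every $\lambda\ge\lambda_\star$*

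$$\mathcal X^\star(\lambda)=\{x>b:m(x)=\lambda\},$$

*and this set is a closed interval, possibly empty or unbounded. In particular, $\mathcal X^\star$ is the closed interval $\{x>b:m(x)=\lambda_\star\}$.*

*Proof.* Let $x_\star\in\mathcal X^\star$. By Lemma 1 the point $x_\star$ is an interior minimizer of $g_{\lambda_\star}$, and $g_{\lambda_\star}(0)>g_{\lambda_\star}(x_\star)$. By (2) and the mean value theorem there is therefore some $0<y<x_\star$ with

$$m(y)<\lambda_\star=m(x_\star).$$

Since $m$ is nonincreasing on $[0,b]$, this forces $x_\star>b$. Thus $\mathcal X^\star\subseteq(b,\infty)$.

Let now $\lambda\ge\lambda_\star$ and $0\le x\le b$. Then $g_{\lambda_\star}(x)>0$ by Lemma 1 and $D(x)\le D(x_\star)$, and so (1) gives $g_\lambda(x)>g_\lambda(x_\star)$. Hence $\mathcal X^\star(\lambda)$ is the set of minimizers of $g_\lambda$ on $(b,\infty)$. On this open interval $g_\lambda'$ has the sign of the nondecreasing function $m-\lambda$, so these minimizers are exactly the zeros of $m-\lambda$ in $(b,\infty)$.

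Finally, $m(b)\le m(y)<\lambda$. The set obtained therefore equals $\{x\ge b:m(x)=\lambda\}$, which is a closed interval because $m$ is continuous and monotone on $[b,\infty)$. The last assertion is the case $\lambda=\lambda_\star$ combined with Theorem 2. ∎
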